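\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}

\title{Systems of variational inequalities with interconnected obstacles:\\
the smoothness of switching costs needed for H\"older stability}
\author{Claude}
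\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the continuity of solutions of infinite horizon switching systems can be
made quantitative when the costs are non-negative and satisfy only the non free loop
condition. For Lipschitz costs it cannot. With two uncoupled modes, a degenerate diffusion
and smooth bounded Lipschitz data, the solution can violate any prescribed modulus of
continuity. Even for one-dimensional Brownian motion, it does not depend uniformly
continuously on the costs. We then locate the threshold for uniformly elliptic diffusions,
bounded Lipschitz data and a discount rate larger than the Lipschitz constant of the
coupling. In this setting, H\"older dependence on the costs holds on bounded subsets of
$C^{1,\omega}$, for all data, if and only if $\omega(t)=O(t^\alpha)$ for some $\alpha>0$.
The dimension and the number of modes are arbitrary, no monotonicity is assumed, and the
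constants involve no lower bound on the cost of a loop. The proof rests on a multi-phase
estimate in the spirit of Bourgain's theorem on harmonic measure.
\end{abstract}

\section{Introduction}
The subject of this paper is the following system, in which $i\in\I:=\{1,\dots,m\}$ and
$x\in\R^k$:
\begin{equation}\label{PDE}
\min\Big\{v^i-\max_{j\neq i}\big(v^j-g_{ij}(x)\big),\;
rv^i-\cL v^i-f_i\big(x,v^1,\dots,v^m,\sigma^\top(x)\nabla v^i\big)\Big\}=0.
\end{equation}
Here $r>0$, and $\cL=\frac12\Tr(\sigma\sigma^\top\nabla^2)+b\cdot\nabla$ generates the diffusion
\[
dX_t=b(X_t)\,dt+\sigma(X_t)\,dB_t,\qquad X_0=x.
\]

When $f_i$ depends on $x$ alone, \eqref{PDE} is the Bellman system of an optimal switching
problem. A strategy consists of stopping times $\tau_1\le\tau_2\le\cdots$ and of the modes
$\zeta_1,\zeta_2,\dots$ chosen at these times. If $\zeta_0=i$ and $\zeta(t)$ is the mode in
use at time $t$, the payoff is
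\begin{equation}\label{payoff}
\E\Big[\int_0^\infty e^{-rt}f_{\zeta(t)}(X_t)\,dt
-\sum_{n\ge1}e^{-r\tau_n}g_{\zeta_{n-1}\zeta_n}(X_{\tau_n})\Big].
\end{equation}
El Asri \cite{Elasri} treated costs lying between two positive constants. The discounted
number of switches of a good strategy is then bounded, so the value is a Lipschitz function
of the costs, with a constant of order $1/\inf g_{ij}$.

El Asri, Fakhouri and Ourkiya \cite{EFO} study \eqref{PDE} with coupled generators and
without this lower bound. As in the finite horizon papers \cite{HM,HMN}, they use the
\emph{non free loop condition} of Ishii and Koike \cite{IK}: at each point, each loop of
switches has a positive cost. They observe that the estimate on the number of switches is
then lost, and their conclusion is the existence of a unique \emph{continuous} solution.
We ask how far this conclusion can be improved. Does the solution inherit a modulus of
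continuity from the data? Does a small error in the costs produce a small error in the
solution, at a rate which survives when loops become cheap?

Our results are as follows. We write $v^g$ for the solution with costs $g$ and $\|\cdot\|$
for the supremum norm.
\begin{itemize}
\item \emph{For Lipschitz costs, continuity cannot be improved.} For every $r>0$ and every
modulus $\omega$ there is an uncoupled two-mode problem, with a degenerate diffusion in
$\R^2$ and a smooth, positive, bounded, Lipschitz cost, whose solution does not have modulus
$O(\omega)$ at the origin (Theorem \ref{nomod}). For Brownian motion on the line,
$g\mapsto v^g$ is not uniformly continuous on bounded sets of Lipschitz costs
(Theorem \ref{lower}).
\item \emph{For $C^{1,\alpha}$ costs there is a power rate.} Suppose that the data are bounded
and Lipschitz in the sense of Section \ref{sec:ass}, that $\cL$ is uniformly elliptic, and
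that $r$ exceeds the Lipschitz constant of the generators in $(v^1,\dots,v^m)$. Then
\begin{equation}\label{holder}
\|v^g-v^{g'}\|\le C\|g-g'\|^\kappa
\end{equation}
on bounded subsets of $C^{1,\alpha}$, where $C$ and $\kappa>0$ do not depend on how cheap the
loops are (Theorem \ref{main}).
\item \emph{This class of costs is optimal.} In the same setting, \eqref{holder} holds for all
data on bounded subsets of $C^{1,\omega}$ if and only if $\omega$ is dominated by a positive
power (Corollary \ref{iff}). On $C^{1,\alpha}$ the exponent cannot exceed $\alpha/(1+\alpha)$,
and in the plane a snowflake shows that it is strictly smaller (Theorem \ref{snow}).
\end{itemize}
The examples satisfy the three hypotheses listed in the introduction of \cite{EFO}:
non-negative costs without free loops, Lipschitz generators, and monotonicity. The body of
that paper also requires $\cL g_{ij}\le0$. We do not impose this inequality and our examples
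do not satisfy it. For Brownian motion on the line or in the plane it allows constant costs only.

Let us compare with earlier work. For constant costs tending to zero, power rates go back to
Barles and Jakobsen \cite{BJ}; see \cite{RZ} for related penalty schemes. Lundstr\"om,
Olofsson and \"Onskog \cite{LOO} study continuous dependence and regularity for nonlocal
systems in finite horizon. The closest result which tolerates degenerate loops is due to
Aleksanyan \cite{Al}. For two uncoupled modes and $\cL=\Delta$, she bounds $\Delta v^i$ in
terms of $\|f_j\|$ and $\|\Delta g_{ij}\|$, and studies $C^{1,1}$ regularity for $C^{2,\alpha}$
costs. She also records an example of Gomes in which rough costs of variable sign make the
value infinite. We know of no earlier estimate like \eqref{holder} for general state dependent
costs that is uniform as loops degenerate, even for two modes and smooth costs.

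Two of the ideas come from elsewhere. The obstruction for Lipschitz costs is the local time
effect behind the stop-loss start-gain paradox of Carr and Jarrow \cite{CJ}. For
$C^{1,\alpha}$ costs this effect disappears along a smooth hypersurface, but the set where a
loop is cheap may be fractal, and of any dimension. We show that near this set the reflection
terms of the modes of the loop have little mass in common. The argument combines the covering
scheme of Bourgain \cite{Bo} with a blow-up modelled on the two-phase problem for harmonic
measure, as treated by Kenig, Preiss and Toro \cite{KPT} (see also \cite{AMTV}). Here there
may be many phases, they may overlap in pairs, and a power rate is needed.

Section \ref{sec:ass} fixes the assumptions and Section \ref{sec:ex} contains the examples.
Section \ref{sec:reg} gives a $C^{1,\alpha}$ bound and Section \ref{sec:over} the multi-phase
estimate. In Section \ref{sec:stab} we build nearly optimal strategies with few switches and
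prove \eqref{holder}. The Appendix recalls why the problem has a unique solution.

\section{Assumptions and problem formulation}\label{sec:ass}
Fix $K\ge1$ and $C_f\ge0$, and write $|y|_\infty=\max_i|y^i|$.

\medskip\noindent
\textbf{[H1]}: $b:\R^k\to\R^k$ and $\sigma:\R^k\to\R^{k\times d}$ are bounded by $K$ and $K$-Lipschitz.

\smallskip\noindent
\textbf{[H2]}: $r>C_f$, $|f_i(x,0,0)|\le K$, and
\[
|f_i(x,y,z)-f_i(x',y',z')|\le K|x-x'|+C_f|y-y'|_\infty+K|z-z'|.
\]
\textbf{[H3]}: The costs $g_{ij}$, $i\ne j$, are bounded, continuous and non-negative, and
$g_{i_1i_2}(x)+\dots+g_{i_ni_1}(x)>0$ for every $x$ and all distinct $i_1,\dots,i_n$, $n\ge2$.

\smallskip\noindent
\textbf{[H4]}: $\sigma\sigma^\top\ge K^{-1}\mathrm{Id}$.

\medskip
Some relation between $r$ and $C_f$ is necessary: if $f_i=ry^i$, every $(c,\dots,c)$ solves
\eqref{PDE}. A continuous $v$ is a viscosity subsolution (resp.\ supersolution) if the left
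side of \eqref{PDE} is $\le0$ (resp.\ $\ge0$) at $x$ whenever the derivatives of $v^i$ are
replaced by those of a $C^2$ function touching $v^i$ from above (resp.\ below) at $x$. A
solution is both. The next statement is standard; see the Appendix.

\begin{proposition}\label{wp}
Under \textbf{[H1]}--\textbf{[H3]}, system \eqref{PDE} has a unique bounded continuous viscosity
solution $v^g$, and $\|v^g\|\le K/(r-C_f)$.
\end{proposition}

We also use the classical fact that, if moreover $f_i=f_i(x)$ and $\inf g_{ij}>0$, then $v^g$
is the supremum of \eqref{payoff} over all strategies (see e.g.\ \cite{Elasri}).

A \emph{modulus} is a continuous, non-decreasing, concave function $\omega:[0,1]\to[0,1]$ which
vanishes at $0$ and only there. The norm of $C^{1,\omega}$ is
\[
\|g\|_{1,\omega}=\|g\|+\|\nabla g\|+\sup_{0<|x-x'|\le1}\frac{|\nabla g(x)-\nabla g(x')|}{\omega(|x-x'|)}.
\]
For $\omega(t)=t^\alpha$ we write $C^{1,\alpha}$ and $\|g\|_{1,\alpha}$. The norm of a finite family
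is the largest norm of its members. The positive constants $c,C$ may change from line to line.

\section{Limits to the continuity of the viscosity solution}\label{sec:ex}
In this section $r>0$ is arbitrary, $m=2$, $f_1=-f_2=f(x)$ and $g_{12}=g_{21}=g$.

\begin{theorem}\label{nomod}
Denote the points of $\R^2$ by $(x,\xi)$, and let $\cL=\partial_x^2$ and $f=\frac{1+r}2\sin x$.
For every modulus $\omega$ there is a positive, bounded, Lipschitz function $g\in C^\infty(\R^2)$
such that
\[
\limsup_{\xi\downarrow0}\frac{|v^g(0,\xi)-v^g(0,0)|_\infty}{\omega(\xi)}=\infty.
\]
\end{theorem}

\begin{proof}
Choose $\xi_n\downarrow0$ in $(0,1)$ with $\omega(\xi_n)\le e^{-2\sqrt r\,n\pi}$. Let $h:\R\to(0,1]$
be smooth and Lipschitz, with $h\le\xi_n/64$ on $[n\pi,(n+1)\pi]$ for $n\ge1$. Put
\[
g(x,\xi)=\frac{\sin^2x}{\sqrt{\sin^2x+\xi^2+h(x)^2}}+h(x).
\]
This function is Lipschitz, because $p\mapsto p_1^2/|p|$ is Lipschitz on $\R^3\setminus\{0\}$.
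Write $v=v^g$. No derivative in $\xi$ occurs in \eqref{PDE}, so $v(\cdot,\xi)$ solves the
one-dimensional system with cost $g(\cdot,\xi)$. (Add $\pm N(\xi'-\xi)^2$ to a strictly touching
test function and let $N\to\infty$.) Since $g(x,0)\ge|\sin x|$, uniqueness gives
$v(x,0)=(\frac12\sin x,-\frac12\sin x)$. In particular $v(0,0)=0$.

Now let $\varphi_1=v^1(\cdot,\xi_n)-\frac12\sin$ and $\varphi_2=v^2(\cdot,\xi_n)+\frac12\sin$. These are
bounded supersolutions of $r\varphi-\varphi''=0$. The maximum principle on the line and on
half-lines gives
\begin{equation}\label{harn}
\varphi_i\ge0,\qquad\varphi_i(x)\ge e^{-\sqrt r|x-x'|}\varphi_i(x').
\end{equation}
Let $t=\arcsin(\xi_n/8)$. At both points $n\pi$ and $n\pi+t$ we have
$|v^1-v^2|\le g\le\xi_n/32=\frac14\sin t$. Hence $\varphi_1-\varphi_2=v^1-v^2-\sin$ changes by at least
$\frac12\sin t$ between them. By \eqref{harn},
\[
\tfrac12\sin t\le(e^{\sqrt r\,t}-1)(\varphi_1+\varphi_2)(n\pi).
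\]
So $(\varphi_1+\varphi_2)(n\pi)\ge c$, with $c$ depending only on $r$. Using \eqref{harn} again,
$(v^1+v^2)(0,\xi_n)\ge ce^{-\sqrt r\,n\pi}$, which proves the theorem.
\end{proof}

For the next two examples $\cL=\Delta$, and $G=(r-\Delta)^{-1}$ is the resolvent of $X$.

\begin{lemma}\label{two}
Let $\inf g>0$. Let $U$ be bounded and continuous, and suppose that the distribution
$\nu=(r-\Delta)U-2f$ is a function such that $G|\nu|$ is bounded. Put $\nu_1=\nu^+$, $\nu_2=\nu^-$,
$w^1=\frac12(G|\nu|+U)$ and $w^2=\frac12(G|\nu|-U)$. Then $v=v^g$ satisfies
\[
w^i(x)-v^i(x)=\inf\E\Big[\int_0^\infty e^{-rt}\nu_{\zeta(t)}(X_t)\,dt+\sum_ne^{-r\tau_n}(g\pm U)(X_{\tau_n})\Big].
\]
The infimum is over strategies starting from mode $i$ with $\E\sum_ne^{-r\tau_n}<\infty$, and the
sign is $+$ for a switch from $1$ to $2$ and $-$ for a switch from $2$ to $1$. In particular,
$v\le w$ if $|U|\le g$.
\end{lemma}

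\begin{proof}
We have $U=G(\nu+2f)$, hence $w^i=G(f_i+\nu_i)$. By the strong Markov property between
consecutive switches, the payoff \eqref{payoff} equals $w^i(x)$ minus the expectation above.
The remaining strategies have payoff $-\infty$.
\end{proof}

\begin{theorem}\label{lower}
Let $k=1$, $\cL=d^2/dx^2$ and $f=\frac{1+r}2\sin x$. There is $c>0$, depending only on $r$, with the
following property. For every modulus $\omega$ and every $t\in(0,1)$ there are $1$-Lipschitz costs
$g,g':\R\to(0,2]$ such that
\[
\|g\|_{1,\omega},\ \|g'\|_{1,\omega}\le6,\qquad\|g-g'\|\le t\omega(t),\qquad\|v^g-v^{g'}\|\ge c\,\omega(t).
\]
\end{theorem}

The choice $\omega(s)=\min(s/t,1)$ gives $1$-Lipschitz costs at distance at most $t$ whose solutions
are at distance at least $c$. The choice $\omega(s)=s^\alpha$ shows that \eqref{holder} requires
$\kappa\le\alpha/(1+\alpha)$.

\begin{proof}
Let $\Phi(s)=\int_0^s\omega$, and take $g=\Phi(|\sin x|)+t\omega(t)$ and $g'=\Phi(|\sin x|)+\eps$ with
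$0<\eps<t\omega(t)$. The bounds on the norms follow from the concavity of $\omega$. Put $V=G|f|(0)>0$.

Since $\Phi(s)\ge\omega(t)(s-t)$, the function $U=\omega(t)\sin x$ satisfies $|U|\le g$. For this $U$ we
have $\nu=-2(1-\omega(t))f$, so Lemma \ref{two} gives $(v^g)^1(0)\le(1-\omega(t))V$.

For $g'$ we apply the lemma with $U=0$. Switch to mode $2$ when $\sin X$ reaches $-\delta$, and to
mode $1$ when it reaches $\delta$. Between two switches, $X$ must leave an interval of length
larger than $\pi$, starting at distance at least $2\delta$ from its ends. The time $T$ needed for this
satisfies $\E e^{-rT}\le1-c\delta$, so $\E\sum_ne^{-r\tau_n}\le C/\delta$. Also
$\nu_{\zeta(s)}(X_s)\le C\delta$ at all times. Therefore
\[
V-(v^{g'})^1(0)\le C\delta+C\frac{\Phi(\delta)+\eps}{\delta}\le C\big(\delta+\omega(\delta)+\eps/\delta\big).
\]
Choose $\delta$, and then $\eps$, so that the right side is at most $\omega(t)V/2$.
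\end{proof}

In this example the loop is cheap near isolated points. A fractal set is worse.

\begin{theorem}\label{snow}
Let $k=2$, $\cL=\Delta$ and $\alpha\in(0,1)$. There exist $f\in C_c^\infty(\R^2)$, a non-negative
$g\in C^{1,\alpha}$ and $\kappa_0<\alpha/(1+\alpha)$ with the following property. If $\kappa>0$ and
$\|v^{g+\eps}-v^{g+\eps'}\|\le C|\eps-\eps'|^\kappa$ for all $\eps,\eps'\in(0,1]$, then $\kappa\le\kappa_0$.
\end{theorem}

\begin{proof}
\textbf{Step 1: the data.} Fix $\delta>0$ small compared with $\alpha$. Let $F$ be a closed von Koch
curve with a small angle, built on a regular polygon with many sides. Such a curve is Reifenberg
flat (see \cite{Toro}): in each disc of small radius $t$ centred on $F$, it is within Hausdorff
distance $\delta t$ of a diameter, and it separates the two parts of the disc farther than $\delta t$
from that diameter. Its $t$-neighbourhood has area comparable to $t^{2-\beta}$, where $\beta>1$ is its
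dimension. We take the angle so small that $\beta<1+\alpha$.

Let $d_F$ be the signed distance to $F$. On each Whitney disc near $F$, the function $d_F$ is within
$C\delta|d_F|$ of an affine function with unit gradient. Gluing these affine functions by a Whitney
partition of unity gives a function $\varphi$, smooth off $F$, such that near $F$
\[
\varphi=(1+O(\delta))d_F,\qquad|\nabla\varphi|=1+O(\delta),\qquad|\varphi|\,|\nabla^2\varphi|=O(\delta).
\]
Let $U=\chi\sgn(\varphi)|\varphi|^{1+\alpha}$, where $\chi$ is a smooth cut-off equal to $1$ near $F$, and
let $g=|U|$. Both functions belong to $C^{1,\alpha}$. Near $F$ and off $F$,
\[
\Delta U=(1+\alpha)\sgn(\varphi)|\varphi|^{\alpha-1}\big(\alpha|\nabla\varphi|^2+\varphi\Delta\varphi\big).
\]
Hence $\sgn(U)(\Delta-r)U$ is positive and comparable to $|d_F|^{\alpha-1}$ in a neighbourhood of $F$ on
which $\chi=1$. The distribution $\Delta U$ has no part on $F$, since cutting off at distance $t$
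from $F$ creates an error $O(t^{\alpha-1}t^{2-\beta})\to0$. Moreover $\Delta U\in L^p$ for some $p>1$.

Let $\chi_1$ be a cut-off supported in this neighbourhood and equal to $1$ near $F$, and put
$f=\frac12(1-\chi_1)(r-\Delta)U$. Then $\nu=\chi_1(r-\Delta)U$ satisfies $\nu U\le0$ and vanishes a.e.\ on
$\{U=0\}$, and $G|\nu|$ is bounded.

\textbf{Step 2: the estimate.} Write $\bar v^{\,\eps}$ for the sum of the two components of $v^{g+\eps}$.
In Lemma \ref{two} with cost $g+\eps'$, switch to mode $2$ when $U\le-\eta$ and to mode $1$ when
$U\ge\eta$. The expectation is at most $G(|\nu|1_{\{|U|\le\eta\}})+C_\eta\eps'$. Letting $\eps'\to0$ and
then $\eta\to0$, we obtain $\liminf_{\eps'\to0}\bar v^{\,\eps'}\ge G|\nu|$.

Let $\varrho_t$ be a standard radial mollifier. Then $|U*\varrho_t|\le g+\eps$ with $\eps=Ct^{1+\alpha}$.
Lemma \ref{two}, applied to $U*\varrho_t$, gives $\bar v^{\,\eps}\le G|\tilde\nu|$, where
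$\tilde\nu=\nu*\varrho_t+2(f*\varrho_t-f)$. Within distance $t/10$ of $F$, both $\nu^+*\varrho_t$ and
$\nu^-*\varrho_t$ are at least $ct^{\alpha-1}$. So, for small $t$,
\[
\|\nu\|_{L^1}-\|\tilde\nu\|_{L^1}\ge2\int\min(\nu^+*\varrho_t,\nu^-*\varrho_t)-Ct^2\ge ct^{1+\alpha-\beta}.
\]
The assumed H\"older estimate yields $G|\nu|\le G|\tilde\nu|+Ct^{\kappa(1+\alpha)}$ pointwise. Integrate over
a disc of radius $C\log(1/t)$, outside which $G|\nu|$ has integral at most $t^2$. Since
$\int G|\nu|=\|\nu\|_{L^1}/r$, and likewise for $\tilde\nu$, we find
$t^{1+\alpha-\beta}\le Ct^{\kappa(1+\alpha)}\log^2(1/t)$. Thus $\kappa\le\kappa_0:=(1+\alpha-\beta)/(1+\alpha)$.
\end{proof}

\section{Regularity of the viscosity solution}\label{sec:reg}
From here until the statement of Theorem \ref{main} we assume \textbf{[H1]}--\textbf{[H4]}, $k\ge3$, and
$\|g\|_{1,\alpha}\le K$ with $\alpha\in(0,1)$. We also assume that the costs are \emph{regular}, meaning that
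they are $C^2$ with bounded second derivatives and $\inf g_{ij}>0$. This is used only qualitatively:
the constants $c,C$ depend only on $k,d,m,\alpha,K,r,C_f$.

Put $v=v^g$ and $a=\frac12\sigma\sigma^\top$, and define
\[
S_{ij}=v^i-v^j+g_{ij}\ge0,\qquad O_i=\{S_{ij}>0\text{ for all }j\ne i\}.
\]
For a path of modes $\pi$, let $g_\pi$ be the sum of the costs along it. If $\pi$ leads from $i$ to $j$,
then $v^j-g_\pi\le v^i$. Since $g_{ij}(x')+g_{ij}(2x-x')\le2g_{ij}(x)+C|x-x'|^{1+\alpha}$ and $g_{ij}\ge0$, we have
\begin{equation}\label{flat}
g_{ij}(x')\le2g_{ij}(x)+C|x-x'|^{1+\alpha}.
\end{equation}

\begin{proposition}\label{reg}
We have $v\in W^{2,p}_{\rm loc}$ for all $p<\infty$, and $\|v\|_{1,\alpha}\le C$. Almost everywhere,
\begin{equation}\label{mu}
-\Tr(a\nabla^2v^i)=F_i+\mu_i,\qquad F_i:=f_i(x,v,\sigma^\top\nabla v^i)+b\cdot\nabla v^i-rv^i,
\end{equation}
where $\mu_i\ge0$ is a bounded Borel function which vanishes on $O_i$.
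\end{proposition}

\begin{proof}
Replace $z$ in $f_i(x,y,z)$ by its projection on the ball of radius $n$. This preserves \textbf{[H2]}.
It suffices to treat the truncated system with $C$ independent of $n$, because for large $n$ its
solution then solves the original system.

\textbf{Step 1: qualitative regularity.} Here $C'$ may depend on $n$ and $\|\nabla^2g\|$. Clearly
$-\cL v^i\ge-C'$ in the viscosity sense. Let $\varphi$ touch $v^i$ from above at $x$. Starting from $i$,
move along pairs $(j,l)$ with $S_{jl}(x)=0$. The value $v^j(x)$ increases strictly, so we obtain a path
$\pi$ ending at a mode $j$ with $x\in O_j$. Then $\varphi+g_\pi$ touches $v^j$ from above at $x$, whence
$-\cL\varphi(x)\le C'$. Thus $|\cL v^i|\le C'$ in the viscosity sense.

Let $w_\lambda$ be the bounded $W^{2,p}_{\rm loc}$ solution of $\lambda w-\cL w=\lambda v^i$. Comparison with
$v^i\pm C'/\lambda$ gives $|w_\lambda-v^i|\le C'/\lambda$, that is, $|\cL w_\lambda|\le C'$. Let $\lambda\to\infty$ and
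use the interior $L^p$ estimates \cite[Theorem 9.11]{GT}. We find that $\cL v^i$ is bounded and that $v^i$ is
bounded in $W^{2,p}$ on unit balls, so $\|v\|_{1,\alpha}<\infty$. The viscosity inequalities now hold a.e.,
which gives \eqref{mu}. By Schauder theory, $v^i\in C^2(O_i)$.

\textbf{Step 2: comparison with a linear equation.} Let $\Lambda=1+\|\nabla v\|$, so that $|F_i|\le C\Lambda$.
Fix $i$ and a closed ball $B$ with centre $x_0$ and radius $t\le1$. There are affine functions $\hat g_{jl}$ with
\[
0\le\hat g_{jl}<g_{jl}\le\hat g_{jl}+Ct^{1+\alpha}\quad\text{on }B.
\]
Indeed, take the first order Taylor polynomial at $x_0$ minus $2Kt^{1+\alpha}$, if this is non-negative on $B$.
Otherwise $g_{jl}\le3Kt^{1+\alpha}$ somewhere in $B$, and by \eqref{flat} we may take $\hat g_{jl}=0$.

Let $w=\max(v^j-\hat g_\pi)$, where $\pi$ runs over the simple paths starting at $i$, including the trivial
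one, and $j$ is the end of $\pi$. Then $v^i\le w\le v^i+Ct^{1+\alpha}$ on $B$. If $\pi$ attains the maximum at
$x\in B$, then $x\in O_j$. For if $S_{jl}(x)=0$, appending $l$ to $\pi$ strictly increases the expression, and
erasing a loop does not decrease it.

Let $h$ solve $\Tr(a\nabla^2h)=0$ in $B$ with $h=v^i$ on $\partial B$, and let $\psi=C\Lambda(t^2-|x-x_0|^2)$ with
$C$ large. By \eqref{mu} and the maximum principle, $v^i\ge h-\psi$. On the other hand $w-h-\psi$ has no
interior maximum. At such a point, some function $v^j-\hat g_\pi-h-\psi$ would be $C^2$, maximal, and a strict
subsolution. Hence $w\le h+\psi+Ct^{1+\alpha}$, and
\[
|v^i-h|\le C\Lambda t^{1+\alpha}\quad\text{on }B.
\]

\textbf{Step 3: iteration.} We argue as in \cite{Ca}. Let $\Omega(t)$ be the distance from $v^i$ to the affine
functions in $L^\infty(B(x_0,t))$. The interior $C^2$ estimate for $h$ minus an affine function gives
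$\Omega(\theta t)\le C\theta^2\Omega(t)+C\Lambda t^{1+\alpha}$ for $\theta\le\frac12$. Fix $\theta$ with
$C\theta^2\le\frac12\theta^{1+\alpha}$ and iterate. This gives $\Omega(t)\le C\Lambda t^{1+\alpha}$ for all $x_0$ and $t\le1$,
hence $\|v\|_{1,\alpha}\le C\Lambda$. Finally $\|\nabla v\|\le C\|v\|/t+C\Lambda t^\alpha$ for all $t\le1$, and a small $t$
gives $\Lambda\le C$.
\end{proof}

Consequently the $F_i$ are bounded in $C^\alpha$ and the $S_{ij}$ are $C$-Lipschitz. We write
$\mu_i(A)=\int_A\mu_i\,dx$. Testing \eqref{mu} against a cut-off function gives
\begin{equation}\label{morrey}
\mu_i(B(x,t))\le Ct^{k-1},\qquad t\le1.
\end{equation}

\section{The reflection terms along a cheap loop}\label{sec:over}
We begin with two statements of potential theory. Cubes are half-open, $\ell(Q)$ is the side of $Q$, and $3Q$
is the concentric cube of side $3\ell(Q)$. Fix $p\in(k-1,k)$. In these two statements $a$ is any symmetric
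measurable matrix field with fixed upper and lower ellipticity bounds.

A \emph{configuration} on a cube $Q$ consists of Lipschitz functions $u_i$, non-negative Radon measures
$\lambda_i$, constants $q_i$ and bounded functions $e_i$, for $1\le i\le n$ with $n\le m$, such that in a
neighbourhood of $\overline Q$
\begin{equation}\label{conf}
\min_iu_i=0,\qquad\dv(a\nabla u_i)=\lambda_i-q_i+e_i,\qquad q_i\ge q_1=0.
\end{equation}
For a subcube $Q'$ put
\[
\bar\lambda(Q')=\Big(\prod_{i=1}^n\lambda_i(Q')\Big)^{1/n},\qquad
\Psi_\gamma(Q')=\bar\lambda(Q')^{1-\gamma}\ell(Q')^{p\gamma}.
\]
By H\"older's inequality, $\sum\bar\lambda(Q')\le\bar\lambda(Q)$ for disjoint subcubes.

\begin{lemma}\label{step}
There is $\gamma\in(0,\frac12)$, depending only on $k,m,p$ and the ellipticity bounds, with the following property.
Consider a configuration on $Q=[0,1)^k$ with $\osc_Qa\le\gamma$, and with $\lambda_i(Q)=1$ and $|e_i|\le\gamma$ on $Q$
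for all $i$. Let $\A$ be a family of dyadic subcubes of side $s\le\gamma$ on which $u_1\le\gamma$. Then the cubes of
$\A$ can be covered by disjoint dyadic subcubes $Q'$, with sides in $[s,\frac12]$, such that $\sum\Psi_\gamma(Q')\le1$.
\end{lemma}

\begin{proof}
Suppose not. Take counterexamples, indexed by $j$, with $\gamma_j\to0$, and restrict the measures to $Q$.
Along a subsequence, $n$ is fixed, $a^j$ converges uniformly on $Q$ to a constant matrix $a^0$, and each
$\lambda_i^j$ converges weakly on $\overline Q$.

\textbf{Step 1: the measures have the same limit.} Fix $N\ge1$. For large $j$ the dyadic cubes of side $2^{-N}$
form a cover with permitted sides. Hence, summing over them,
\[
1<\sum\Psi^j_{\gamma_j}(Q')\le\Big(\sum\bar\lambda^j(Q')\Big)^{1-\gamma_j}2^{N(k-p)\gamma_j}.
\]
So the sum of the geometric means $\bar\lambda^j(Q')$ tends to $1$, which is the sum of the arithmetic means.
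It follows that $\lambda_i^j(Q')-\lambda_1^j(Q')\to0$ for each $Q'$. As $N$ is arbitrary, all the $\lambda_i^j$ have
the same limit $\lambda$.

\textbf{Step 2: the potential of $\lambda$ is piecewise analytic.} Redefine $a^j$ to be $a^0$ outside $Q$. Let
$\Gamma^j$ be the Green function of $-\dv(a^j\nabla\,\cdot)$ in a fixed open ball containing $\overline Q$. By
\cite{LSW}, it is symmetric and $0\le\Gamma^j(x,y)\le C|x-y|^{2-k}$. The functions $\Gamma^j$ are locally
equicontinuous off the diagonal by the De Giorgi--Nash theorem, and solutions of the Dirichlet problems converge
in $H_0^1$. Hence $\Gamma^j\to\Gamma^0$ locally uniformly off the diagonal. The region $|x-y|<t$ contributes
$O(t^2)$ to the $L^1$ norm of the potentials, so
\[
\Gamma^j\lambda_i^j\to V:=\Gamma^0\lambda\quad\text{in }L^1(Q).
\]
Since $u_i^j$ is Lipschitz near $\overline Q$, the measure $\lambda_i^j$ belongs to $H^{-1}$, and its potential
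to $H^1$. For a suitable $C$, the function
\[
H_i^j=u_i^j+\Gamma^j\lambda_i^j+\Gamma^j(e_i^j1_Q)+C\gamma_j
\]
is non-negative and solves $\dv(a^j\nabla H_i^j)=-q_i^j$ in the interior $Q^\circ$. It is therefore the sum of a
non-negative solution of the homogeneous equation and of $q_i^jT^j$, where $T^j\in H_0^1(Q^\circ)$ solves
$\dv(a^j\nabla T^j)=-1$. The $T^j$ converge locally uniformly to a positive function. By Harnack's inequality,
along a subsequence $H_i^j\to H_i$ locally uniformly in $Q^\circ$, where either $H_i\equiv+\infty$, or
$\dv(a^0\nabla H_i)$ is a non-positive constant. In the second case $H_i$ is real analytic, and the constant is
zero for $i=1$.

From $\min_iu_i^j=0$ we get $V=\min_iH_i$ a.e. Thus some $H_i$ is finite. Both sides are superharmonic for $a^0$,
so they agree everywhere in $Q^\circ$.

\textbf{Step 3: three families of cubes.} If $H_1\equiv\infty$, let $\Sigma=\partial Q$ and $W=\emptyset$. Otherwise let
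\[
\Sigma=\partial Q\cup\bigcup_{i:\,H_i\not\equiv H_1}\{H_i=H_1\},\qquad
W=\{x\in Q^\circ:H_1(x)<H_i(x)\text{ whenever }H_i\not\equiv H_1\}.
\]
In both cases $\Sigma$ is compact, of Hausdorff dimension $k-1<p$, and $\overline Q\setminus\Sigma$ is the disjoint
union of the open sets $W$ and $W'=\{x\in Q^\circ:H_1>V\}$. On $W$ the potential $V=H_1$ is harmonic, so $\lambda(W)=0$.

Choose a finite family $\B_0$ of dyadic subcubes, with $\sum\ell(Q')^p\le\frac18$, which covers all points of $Q$ in
some neighbourhood of $\Sigma$. Partition the rest of $Q$ into finitely many dyadic cubes. The closure of each lies
in $W$ or in $W'$. Let $\mathcal C$ be the family of those of the first kind, and $Y\subset W'$ the union of the closures
of the others. For $Q'\in\mathcal C$ we have $\lambda_1^j(Q')\to0$, hence $\bar\lambda^j(Q')\to0$.

Let $\B_j$ consist of the dyadic subcubes with $\ell(Q')\ge s_j$ and $\lambda_1^j(3Q')>\Lambda\ell(Q')^{k-1}$. At most
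$3^k\Lambda^{-1}\ell^{1-k}$ of them have side $\ell$. Since $p>k-1$, we can fix $\Lambda$ so that
$\sum_{\B_j}\ell(Q')^p\le\frac18$ for every $j$.

\textbf{Step 4: these families cover $\A_j$ for large $j$.} Otherwise, along a subsequence, there are cubes
$P_j\in\A_j$, contained in $Y$ and in no member of $\B_j$, which converge to a point $x_*\in Y$. For $t>s_j$,
splitting according to the smallest dyadic $Q'\supset P_j$ with $y\in3Q'$ gives
\[
\frac1{|P_j|}\int_{P_j}\int_{|x-y|<t}\Gamma^j(x,y)\,d\lambda_1^j(y)\,dx
\le C\sum_{Q'\supset P_j,\ \ell(Q')\le2t}\ell(Q')^{2-k}\lambda_1^j(3Q')\le C\Lambda t.
\]
With a continuous cut-off near the diagonal, the rest of the potential passes to the limit and contributes at most
$V(x_*)$. Letting $t\to0$, we obtain
\[
\liminf_j\frac1{|P_j|}\int_{P_j}u_1^j\ge H_1(x_*)-V(x_*)>0.
\]
This contradicts $u_1^j\le\gamma_j$ on $P_j$.

The maximal cubes of $\B_0\cup\B_j\cup\mathcal C$ thus form a cover with permitted sides. For this cover
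$\sum\Psi_0^j\le1$, and the Cauchy--Schwarz inequality gives $\sum\Psi^j_{1/2}\le\frac12+o(1)$. Since
$\Psi_\gamma=\Psi_0^{1-2\gamma}\Psi_{1/2}^{2\gamma}$, H\"older's inequality yields $\sum\Psi^j_{\gamma_j}\le1$ for large $j$,
a contradiction.
\end{proof}

\begin{lemma}\label{overlap}
Let $\gamma$ be as in Lemma \ref{step}. Consider a configuration on a cube $Q_0$ with $\osc_{Q_0}a\le\gamma$ and
$|e_i|\le\eps$. Let $\A$ be a family of dyadic subcubes $P$ of side $s$ such that $u_1\le\delta$ on $P$ and
$\lambda_1(P)\le\delta s^{k-2}$. Then
\[
\sum_{P\in\A}\min_i\lambda_i(P)\le C(\delta s^{k-2-p})^\gamma\,\Psi_\gamma(Q_0)+C\eps|Q_0|.
\]
\end{lemma}

\begin{proof}
Call a dyadic subcube $Q$ of side $\ell\ge s$ \emph{final} if
\[
\text{(a) }\gamma\ell<s,\quad\text{or (b) }\gamma\lambda_1(Q)\le\delta\ell^{k-2},\quad\text{or (c) }\gamma\min_i\lambda_i(Q)\le\eps|Q|.
\]
If $Q$ is not final, rescale it to the unit cube and divide each $u_i$ by its own factor $\lambda_i(Q)\ell^{2-k}$. This
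preserves \eqref{conf}, and the hypotheses of Lemma \ref{step} hold. So we may replace $Q$ by smaller cubes, of side at
least $s$, which cover the members of $\A$ inside $Q$, without increasing the sum of $\Psi_\gamma$. Starting from $Q_0$,
after finitely many replacements we obtain a cover of $\A$ by disjoint final cubes with
$\sum\Psi_\gamma(Q)\le\Psi_\gamma(Q_0)$.

For such a cube let $I(Q)=\sum_{P\in\A,\,P\subset Q}\min_i\lambda_i(P)$. Then $I(Q)\le\min_i\lambda_i(Q)\le\bar\lambda(Q)$.
The cubes of type (c) contribute at most $\eps|Q_0|/\gamma$. For types (a) and (b),
\[
I(Q)\le\gamma^{-k}\delta\ell^{k-2}\le\gamma^{-k}\delta s^{k-2-p}\ell^p.
\]
Hence $I(Q)\le\bar\lambda(Q)^{1-\gamma}I(Q)^\gamma\le C(\delta s^{k-2-p})^\gamma\Psi_\gamma(Q)$, and we sum over $Q$.
\end{proof}

We return to the switching system. Take $p=k-1+\alpha/2$ and $\theta=\alpha\gamma/4$. Let $\mathcal D_s$ be the grid of
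cubes $s(\mathbf n+[0,1)^k)$, $\mathbf n\in\mathbb Z^k$.

\begin{proposition}\label{common}
Let $\emptyset\ne\J\subset\I$ and $R\le1$, and suppose that $S_{ij}>0$ on $B(x,4R)$ whenever $i\in\J$ and $j\notin\J$.
Let $s\le c$ and $\sqrt k\,s^\theta\le R$. Let $Z\subset B(x,R)$ be a set such that
\begin{equation}\label{close}
|v^i(y')-v^j(y')|\le C_1(s+|y'-y|)^{1+\alpha}\qquad(y\in Z,\ y'\in\R^k,\ i,j\in\J).
\end{equation}
Then, with $C$ depending also on $C_1$,
\[
\sum_{P\in\mathcal D_s,\ P\cap Z\ne\emptyset}\ \min_{i\in\J}\mu_i(3P)\le Cs^{\alpha\theta}.
\]
\end{proposition}

\begin{proof}
By \eqref{close} on $B(y,s)$ and the $C^{1,\alpha}$ bound,
\begin{equation}\label{closegrad}
|\nabla v^i(y')-\nabla v^j(y')|\le C(s+|y'-y|)^\alpha\qquad(y\in Z,\ i,j\in\J).
\end{equation}
The cubes $3P$ fall into $3^k$ grids of side $3s$, which we treat separately. Group one such grid into cubes $Q_0$ of
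side $R_0=3s2^N\in(s^\theta/2,s^\theta]$. At most $CR_0^{-k}$ of them meet $Z$. Fix one of these and a point
$y_0\in Q_0\cap Z$. Note that $2Q_0\subset B(x,4R)$, and that $\osc_{Q_0}a\le\gamma$ because $s$ is small.

Label the modes of $\J$ as $1,\dots,n$, so that $q_i:=F_1(y_0)-F_i(y_0)\ge0$. Let $\tilde b=\dv a$, a bounded vector
field, and put
\[
\Theta=F_1(y_0)-\tilde b\cdot\nabla v^1+CR_0^\alpha.
\]
If $C$ is large, \eqref{mu} and \eqref{closegrad} give, in $2Q_0$,
\[
-\dv(a\nabla v^i)=\mu_i+\Theta-q_i+e_i,\qquad-2CR_0^\alpha\le e_i\le0.
\]
Let $M=\max_{i\in\J}v^i$. If $i$ attains this maximum at $y\in2Q_0$, then $y\in O_i$. Indeed
$S_{ij}(y)\ge g_{ij}(y)>0$ for $j\in\J\setminus\{i\}$, and $S_{ij}(y)>0$ for $j\notin\J$ by assumption. So $M$ is locally a
maximum of subsolutions of $-\dv(a\nabla w)=\Theta$, and $\nu:=\dv(a\nabla M)+\Theta$ is a non-negative measure. Consequently
\[
u_i=M-v^i,\qquad\lambda_i=\mu_i+\nu
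\]
define a configuration on $Q_0$.

Let $Q$ be either $Q_0$ or one of our cubes $3P\subset Q_0$. By \eqref{closegrad}, $|\nabla u_i|\le C\ell(Q)^\alpha$ on $2Q$.
Testing \eqref{conf} against a cut-off gives $\lambda_i(Q)\le C\ell(Q)^{k-1+\alpha}$. Also $u_1\le Cs^{1+\alpha}$ on $3P$, by
\eqref{close}. Thus Lemma \ref{overlap} applies with $\delta=Cs^{1+\alpha}$, $\eps=CR_0^\alpha$ and
$\Psi_\gamma(Q_0)\le CR_0^{k-1}$. Since $\mu_i\le\lambda_i$, summing over $Q_0$ bounds the required sum by
\[
CR_0^{-k}\big(s^{\alpha\gamma/2}R_0^{k-1}+R_0^{k+\alpha}\big)\le C(s^\theta+s^{\alpha\theta}).\qedhere
\]
\end{proof}

\section{Stability of the viscosity solution with respect to the costs}\label{sec:stab}
Let $T_R$ be the exit time of $X$ from $B(x,R)$, where $x=X_0$. We use the standard bounds $\E T_2\le C$ and
$\E T_R\ge cR^2$ for $R\le1$, together with
\begin{equation}\label{green}
\E\int_0^{T_R}\varphi(X_t)\,dt\le C\int_{B(x,R)}|x-y|^{2-k}\varphi(y)\,dy\qquad(\varphi\ge0,\ R\le1).
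\end{equation}
The last follows from the Gaussian upper bound \cite{Ar} and the exponential tail of $T_1$.

For a strategy, let $N_t$ be the number of switches made up to time $t$; several may occur at once. Its \emph{regret}
is the non-decreasing process
\[
\cR_t=\int_0^t\mu_{\zeta(t')}(X_{t'})\,dt'+\sum_{n\le N_t}S_{\zeta_{n-1}\zeta_n}(X_{\tau_n}).
\]

\begin{proposition}\label{few}
There is $A$, depending only on $k,m,\alpha,K$, such that for every starting point, starting mode and $\eta\in(0,1)$, some
strategy satisfies $\E\cR_{T_1}\le C\eta$ and $\E N_{T_1}\le C\eta^{-A}$.
\end{proposition}

\begin{proof}
Let $E$ be a set of ordered pairs of distinct modes, seen as a directed graph on $\I$. Say that $E$ \emph{governs} a ball
if $S_{ij}>0$ on that ball for all $(i,j)\notin E$, $i\ne j$. We prove the following by induction on $e=|E|$.
\begin{quote}
If $E$ governs $B(x,4R)$, with $R\le1$, then from any mode and for any $\eta\in(0,1)$ there is a strategy with
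$\E\cR_{T_R}\le C_e\eta$ and $\E N_{T_R}\le C_e\eta^{-A_e}$.
\end{quote}
The proposition is the case of the complete graph. Ties below are broken in a fixed order. The strategies are then Borel
functions of the starting point and the path, and can be concatenated by the strong Markov property.

If $e=0$, all the $\mu_i$ vanish on the ball and we never switch. In general, never switching has expected regret at most
$CR$, by \eqref{morrey} and \eqref{green}. So we may assume that $\eta<R$ and that $\eta$ is small. Put
\[
s=\eta^{(k-1)/(\alpha\theta)},\qquad\rho=s^3,\qquad Z=\{y\in B(x,R):S_{ij}(y)\le\rho\text{ for all }(i,j)\in E\}.
\]
Then $\sqrt k\,s^\theta\le\sqrt k\,\eta^2\le R$.

\textbf{Step 1: terminal classes.} A \emph{terminal class} is a strongly connected component of $E$ which no edge leaves.
From every mode, some terminal class can be reached. Let $\J$ be such a class and $y\in Z$. Each edge $(i,j)$ inside $\J$
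lies on a simple cycle of $E$. Along a cycle the sum of the $S_{ij}$ equals the sum of the $g_{ij}$, so $g_{ij}(y)\le m\rho$.
By \eqref{flat}, $g_{ij}(y')\le C(s+|y'-y|)^{1+\alpha}$. Summing along paths in $\J$ gives \eqref{close}. Hence
Proposition \ref{common} applies to $\J$ and $Z$.

For $P\in\mathcal D_s$, let $j(\J,P)$ minimise $\mu_j(3P)$ over $j\in\J$, and put
\[
\varphi=\sum_{\J\text{ terminal}}\ \sum_{P\cap Z\ne\emptyset}\mu_{j(\J,P)}1_{3P}.
\]
Then $\int\varphi\le Cs^{\alpha\theta}=C\eta^{k-1}$ and $\varphi\le C\sum_j\mu_j$. Split the integral in \eqref{green} at
$|x-y|=\eta$ and use \eqref{morrey} on the inner part. This gives
\begin{equation}\label{hold}
\E\int_0^{T_R}\varphi(X_t)\,dt\le C(\eta+\eta^{2-k}\eta^{k-1})\le C\eta.
\end{equation}

\textbf{Step 2: the strategy.} It proceeds in stages and is stopped at $T_R$. Suppose that a stage begins at $y\in B(x,R)$.
\begin{itemize}
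\item \emph{Short stage: $y\notin Z$.} Some $(i,j)\in E$ has $S_{ij}(y)>\rho$. Since $S_{ij}$ is Lipschitz,
$E\setminus\{(i,j)\}$ governs $B(y,4c\rho)$. Until $X$ leaves $B(y,c\rho)$, use the strategy given by the induction
hypothesis, with $\rho^3$ in place of $\eta$.
\item \emph{Long stage: $y\in Z$.} Let $P\in\mathcal D_s$ contain $y$, and let $\J$ be a terminal class reachable from the
current mode. Move at once to the mode $j(\J,P)$ along a simple path of $E$. Stay there until $X$ leaves $B(y,s)\subset3P$.
\end{itemize}

\textbf{Step 3: the estimates.} If the last stage is allowed to finish, the stages occupy disjoint time intervals in
$[0,T_2]$. A short stage has conditional mean duration at least $c\rho^2$, and a long one at least $cs^2$. So the expected
numbers of short and long stages are at most $C\rho^{-2}$ and $Cs^{-2}$.

The short stages contribute at most $C\rho^{-2}C_{e-1}\rho^3$ to the expected regret. The switches of the long stages
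contribute at most $Cs^{-2}m\rho$, and their waiting periods at most $C\eta$, by \eqref{hold}. The total is at most $C_e\eta$.
The expected number of switches is at most $Cms^{-2}+CC_{e-1}\rho^{-2-3A_{e-1}}$, which is bounded by $C_e\eta^{-A_e}$ for a
suitable $A_e$.
\end{proof}

We now drop the standing assumptions that $k\ge3$ and that the costs are regular.

\begin{theorem}\label{main}
Assume \textbf{[H1]}, \textbf{[H2]} and \textbf{[H4]}, and let $\alpha\in(0,1)$. There are $\kappa=\kappa(k,m,\alpha,K)>0$ and
$C=C(k,d,m,\alpha,K,r,C_f)$ such that, for all costs $g,g'$ satisfying \textbf{[H3]} and
$\|g\|_{1,\alpha},\|g'\|_{1,\alpha}\le K$,
\[
\|v^g\|_{1,\alpha}\le C,\qquad\|v^g-v^{g'}\|\le C\|g-g'\|^\kappa.
\]
\end{theorem}

\begin{proof}
\textbf{Step 1: reductions.} Adding independent Brownian coordinates on which the data do not depend, we may assume $k\ge3$.
It suffices to treat regular costs. Indeed the costs $g*\varrho_t+t$, where $\varrho_t$ is a mollifier and $t\le1$, are regular,
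have norm at most $K+1$, and converge uniformly to $g$. By Proposition \ref{reg}, stability of viscosity solutions and
uniqueness, their solutions converge locally uniformly to $v^g$. This also proves the first bound.

\textbf{Step 2: regular costs.} Let $\eps=\|g-g'\|$; we may assume $0<\eps<1$. Put $u=v^g-v^{g'}$ and $\delta=\|u\|\le C$.
Exchanging $g$ and $g'$ if necessary, $\delta=\sup_{i,x}u^i(x)$. Let $\mu_i$ and $S_{ij}$ refer to $v^g$. Choose Borel vector
fields $\vartheta_i$ with $|\vartheta_i|\le K$ and $\vartheta_i\cdot\sigma^\top\nabla u^i=K|\sigma^\top\nabla u^i|$. Subtracting the
two systems gives
\begin{equation}\label{diff}
ru^i-\cL u^i-\vartheta_i\cdot\sigma^\top\nabla u^i\le C_f\delta+\mu_i\quad\text{a.e.},\qquad u^i-u^j\le S_{ij}+\eps.
\end{equation}

Fix $(i,x)$ and use the strategy of Proposition \ref{few} with $\eta=\eps^{1/(1+A)}$. The process $Y=\cR+\eps N$ then satisfies
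$\E Y_{T_1}\le C\eta$. Let $T=T_1\wedge1$. Let $\Q$ be the Girsanov measure under which $B$ has drift
$\vartheta_{\zeta(t)}(X_t)$ on $[0,T]$. Its density is bounded in $L^2$ by $C$.

Stop the strategy at $T$, or earlier as soon as $Y$ exceeds $1$, if necessary in the middle of a sequence of simultaneous
switches. Call this time $T'$ and the accumulated value $Y'$. The $S_{ij}$ are bounded, so $Y'\le C$. By the Cauchy--Schwarz
and Markov inequalities,
\[
\E^\Q Y'\le C\sqrt\eta,\qquad\Q(T'<T)\le C\sqrt\eta.
\]
Under $\Q$ the process $X$ has bounded coefficients, so $\E^\Q[1-e^{-rT}]\ge c$. Hence $\E^\Q[1-e^{-rT'}]\ge c-C\sqrt\eta$.

Apply It\^o's formula for $W^{2,p}$ functions \cite[Section 2.10]{Kr} to $e^{-rt}u^{\zeta(t)}(X_t)$ between switches, and use
\eqref{diff}. Since $\nabla u$ is bounded, the stochastic integral is a $\Q$-martingale, and we obtain
\[
u^i(x)\le\E^\Q\Big[e^{-rT'}\delta+\frac{C_f\delta}r(1-e^{-rT'})+Y'\Big]\le\delta-c\Big(1-\frac{C_f}r\Big)\delta+C\sqrt\eta.
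\]
Taking the supremum over $(i,x)$ gives $\delta\le C\sqrt\eta$. This is the claim, with $\kappa=1/(2+2A)$.
\end{proof}

\begin{corollary}\label{iff}
For a modulus $\omega$ the following are equivalent.
\begin{itemize}
\item[(i)] For all data satisfying \textbf{[H1]}, \textbf{[H2]} and \textbf{[H4]}, and every set of costs which satisfy
\textbf{[H3]} and are bounded in $C^{1,\omega}$, estimate \eqref{holder} holds on that set for some $C$ and $\kappa>0$.
\item[(ii)] $\omega(t)=O(t^\alpha)$ for some $\alpha>0$.
\end{itemize}
\end{corollary}

\begin{proof}
Theorem \ref{main} shows that (ii) implies (i). If (i) holds, Theorem \ref{lower} gives
$c\,\omega(t)\le C(t\omega(t))^\kappa\le Ct^\kappa$.
\end{proof}

We also recover a substitute for the estimate on the number of switches.

\begin{corollary}
Under the assumptions of Theorem \ref{main}, suppose that $f_i=f_i(x)$. For all $i$, $x$ and $\eta\in(0,1)$ there is a strategy
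with payoff at least $(v^g)^i(x)-C\eta$ and with $\E\sum_ne^{-r\tau_n}\le C\eta^{-1/\kappa}$.
\end{corollary}

\begin{proof}
Let $\eps=\eta^{1/\kappa}$ and take an $\eta$-optimal strategy for the costs $g+\eps$. Its expected discounted switching costs
are at most $2K/r+1$, so $\eps\,\E\sum_ne^{-r\tau_n}\le C$. Its payoff for the costs $g$ is at least
$(v^{g+\eps})^i(x)-\eta\ge(v^g)^i(x)-C\eta$. The exponent $\kappa$ applies to $g+\eps$ because the proof of Theorem \ref{main}
covers costs of norm at most $K+1$ which are obtained from $g$ by mollifying and adding a constant at most $1$.
\end{proof}

\section{Conclusion}
Under the non free loop condition alone, Lipschitz bounds on the data give no modulus of continuity in the costs and, for
degenerate diffusions, none in the state. For uniformly elliptic diffusions and the data of Section \ref{sec:ass}, a H\"older
condition on the gradient of the costs is exactly what is needed for a power rate. Two questions are left open. Our exponent
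$\kappa$ comes from a compactness argument and we have not determined its best value; Theorem \ref{snow} shows that fractal
geometry limits it. We also do not know whether Theorem \ref{main} has a H\"older analogue for general degenerate diffusions.

\appendix
\section{Existence and uniqueness for bounded data}
\begin{proof}[Proof of Proposition \ref{wp}]
We follow \cite{IK,IK2}. For a bounded continuous $y:\R^k\to\R^m$, let $(P_y)$ be the system with generators $f_i(x,y(x),z)$.
Let $u$ be a bounded u.s.c.\ subsolution of $(P_y)$, and $w$ a bounded l.s.c.\ supersolution of $(P_{y'})$. Let $(i,\bar x)$
maximise $u^i-w^i-\delta(1+|x|^2)^{1/2}$.

If $u^i(\bar x)\le u^j(\bar x)-g_{ij}(\bar x)$, then, because $w^i\ge w^j-g_{ij}$, the pair $(j,\bar x)$ is also a maximiser and
equality holds. By \textbf{[H3]} this cannot continue around a loop. So we may assume that $u^i(\bar x)$ is strictly above its
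obstacle. Doubling the variables near $\bar x$ \cite[Theorem 3.2]{CIL} gives $r(u^i-w^i)(\bar x)\le C_f\|y-y'\|+C\delta$. Letting
$\delta\to0$,
\[
u^j-w^j\le\frac{C_f}r\|y-y'\|\qquad\text{for all }j.
\]
The constants $\mp(K+C_f\|y\|)/r$ are a subsolution and a supersolution of $(P_y)$. Perron's method for quasi-monotone systems
\cite{IK2} and the inequality above give a unique bounded continuous solution, which lies between them. The same inequality
shows that the map sending $y$ to this solution is a contraction. Its fixed point is $v^g$, and $r\|v^g\|\le K+C_f\|v^g\|$.
\end{proof}

\end{document}
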